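# The Optimal Overhead of Flop-Preserving Encodings of JAX Autodiff into λLL Is Inverse Ackermann

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giusti and Pagani encode Linear A, the core language of JAX Autodiff, into the linear λ-calculus λLL without increasing the number of flops. Their encoding can square the size of a program. We determine how much of this overhead can be removed while preserving flops.

We give an encoding with the same typing, soundness and workload guarantees whose size and pattern-matching cost are $O(n\,\alpha(n))$. Here $n$ counts the source program, its tangent input and output types, and its workload, and $\alpha$ is the inverse Ackermann function. We then prove that the factor $\alpha(n)$ is necessary. For some $\varepsilon>0$ there are programs for which every equivalent λLL term matches patterns of total size $\Omega(n\,\alpha(n))$, under every reduction order that uses at most $1+\varepsilon$ times the original flops. The same method gives the tight off-line access cost $\Theta(\log_k n+\alpha(n))$ for tournament trees with $n$ leaves and $2\le k\le n$ fingers.

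## 1 Introduction

Take a program $e$ that applies a linear map to a vector of tangents, with coefficients computed from primal data. Automatic differentiation (AD) produces such programs in forward mode and transposes them to obtain reverse mode. Radul et al. [7] describe this process, as implemented in JAX, in a language called Linear A. They show that it preserves both work and code size up to constant factors.

Giusti and Pagani [4] give Linear A a logical reading through an encoding $\delta$ into λLL, a calculus for linear logic. They prove that $\delta$ does not increase the workload $\mathcal W$, which bounds the number of flops. Code size behaves differently. In linear logic, two tangents that are later added cannot be separate hypotheses, since a term is bilinear in separate hypotheses. The live tangents therefore travel together in an additive tuple. The encoding $\delta$ takes this tuple apart at every `let`, and so turns some programs of size $n$ into terms of size $\Omega(n^2)$. The workload does not see this cost.

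We ask whether a better encoding could preserve flops and also run in linear time. We charge a β-step the size of its pattern and a flop one unit. The answer is negative, by an inverse-Ackermann factor.

- **Upper bound.** There is a sound encoding $\delta^*$ with $\mathcal W(\delta^*(e))\le\mathcal W(e)$ whose size and call-by-value cost are $O(n\alpha(n))$ (Theorem 7). The same size and cost are achieved for the transpose (Theorem 8). The parameter $n$ is the size of $e$ and of its tangent types, plus its workload.
- **Lower bound.** For some $\varepsilon>0$ and a family of programs $e$, any evaluation of any λLL term computing $e$ has cost $\Omega(n\alpha(n))$, provided it performs at most $(1+\varepsilon)\mathcal W(e)$ flops (Theorem 9).

**Benefits of this work.** The lower bound concerns the calculus itself. The term may use all types and exponentials of λLL, may rearrange the arithmetic, and may be reduced in any order. Thus no encoding preserves flops and has constant overhead in total cost. The upper bound shows that the unavoidable loss is very small, and that it vanishes for tangent programs of depth $O(n/\log^* n)$.

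Both bounds come from one observation. The tuple that holds the tangents at a given moment is a formal sum of the live ranges containing that moment. Sharing subtuples between moments is then the transpose of a classical problem, that of computing many range sums in a semigroup.

**Contents of the paper.** Section 2 recalls the two languages and defines the cost. Section 3 recalls range sums. Section 4 constructs $\delta^*$, and Section 5 gives the lower bound. Section 6 compares our setting with self-adjusting trees, and Section 7 states what remains open. The longer proofs are in the appendices.

**Related work.** The bookkeeping cost of purely functional AD is a known concern. Smeding and Vákár [8], for instance, pay a logarithmic factor for persistent maps and remove it with mutable arrays. Pippenger [6] proves an $\Omega(n\log n)$ bound for pure Lisp. His argument needs on-line input, whereas an encoding sees the whole program in advance. We know of no earlier lower bound for encodings into λLL.

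The closest combinatorial result is due to Munro, Peng, Wild and Zhang [5]. They serve a known access sequence in an unordered binary tree at amortised cost $O(\log_k n+2^{\log^* n})$, with a lower bound of $\Omega(\log_k n)$. Section 6 closes this gap.

We use the range-sum bounds of Yao [9], Alon and Schieber [1], and Chazelle and Rosenberg [3] as black boxes. We also use two standard ideas of algebraic complexity [2]: circuit transposition, and dimension counting in the style of Motzkin and Belaga.

## 2 Brief summary of Linear A and λLL

### 2.1 Syntax and Semantics

We use Linear A as presented in [4, §2], hence without function definitions. An expression returns a primal and a tangent result. Each tangent variable is used exactly once. Tangents can be added, scaled by a primal variable, created as zero, packed, unpacked, duplicated and dropped. The workload $\mathcal W(e)$ counts one for each primal primitive and one for each scalar added, scaled or dropped.

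The types and patterns of λLL are

$$A::=\mathbb R\mid A\multimap A\mid 1\mid A\otimes A\mid\top\mid A\,\&\,A\mid\,!A,\qquad p::=x\mid\,!x\mid()\mid(p,p)\mid\langle p,p\rangle .$$

A type is *ground* if it has no $\multimap$. Terms are built from variables, $\lambda p.M$, $MN$, $!M$, multiplicative tuples $()$ and $(M,N)$, additive tuples $\langle\rangle$ and $\langle M,N\rangle$, and real numerals. The function symbols are

$$\dot+:\mathbb R\,\&\,\mathbb R\multimap\mathbb R,\qquad \dot*:\mathbb R\multimap\mathbb R\multimap\mathbb R,\qquad \underline f:\;!\mathbb R\otimes\dots\otimes\,!\mathbb R\multimap\,!\mathbb R .$$

As in [4], arities are bounded by a constant $b\ge2$. We need these features of the typing rules [4, §3.1]:

- The components of an additive pair have the same environment, and a pattern $\langle p,q\rangle$ may be projected to either side.
- The two sides of an application or a multiplicative pair share only patterns of the form $!x$. These patterns can be weakened, and they are the only ones allowed when introducing $!M$.
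- The terms $\underline0$ and $\langle\rangle$ are typed in every environment.

A step may be taken in any context. It is either a *flop*, which evaluates a function symbol on numerals, or $(\lambda p.M)V\to M\{V/p\}$. In the latter, $V$ has the constructors of $p$, with arbitrary terms in place of its variables. Reduction preserves types and is confluent and strongly normalising [4, §3.2].

Write $\S A=1\,\&\,A$ and $\S M=\langle(),M\rangle$. The encoding of [4] has type

$$!\Sigma\vdash\delta(e):\;!E\otimes\S(L\multimap H).$$

Here $!\Sigma$ holds the primal inputs $\mathbf x$, and $L,H$ are the additive tuple types of the tangent inputs and outputs.

### 2.2 Workload and Cost

The workload of a type counts its occurrences of $\mathbb R$ outside $!$. The workload of a term counts its function symbols outside $!$, plus the workloads of the types of its unused non-exponential bound variables.

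A term is *safe* if every subterm under $!$ has workload zero and the components of every additive pair share only ground variables. *Safe reduction* is call by closed value. It preserves safety, and it normalises a closed safe term $M$ of ground type with at most $\mathcal W(M)$ flops [4, §3.5 and App. B.3].

We write $|\cdot|$ for the number of syntax nodes. The size of a term includes its patterns but no type annotations. We set

$$\|e\|=|e|+\mathcal W(e)+|L|+|H|.$$

**Definition 1 (Implementation, run, cost).** A term $R$ with the typing of $\delta(e)$ *implements* $e$ if, for all numerical inputs $\mathbf r,\mathbf u$, the term

$$M_0=\big(\lambda(!z,\S f).(!z,\,f\,\mathbf u)\big)\;R\{\mathbf r/\mathbf x\}$$

reduces to the pair of results of $e$ on $\mathbf r,\mathbf u$. A *run* is any reduction $M_0\to\dots\to M_T$ to normal form. Its *cost* is the number of flops plus the sum of $|p|$ over its steps $(\lambda p.M)V\to M\{V/p\}$.

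Finding redexes, substituting and building tuples are all free. This only strengthens the lower bound.

An occurrence of a numeral in a run is *active* if it is a copy of an entry of $\mathbf u$, or of the result of a flop with an active argument. All other numerals are *plain*.

**Lemma 2 (Linearity).** *In every term of a run, no active numeral lies under a $!$, and the smallest subterm containing two distinct active numerals is an additive pair.*

A term has *ground exponentials* if every variable bound as $!x$ is ground. This holds throughout the fragment $\lambda\mathrm{LL}^{\mathtt A}$ in which the transformations of [4] take their values.

**Lemma 3 (Safe runs).** *If an implementation $R$ is safe and has ground exponentials, its safe runs have at most $\mathcal W(R)$ flops and cost at most $|R|+O(1)$.*

Both lemmas are proved in Appendix A.

## 3 Range Sums

A *scheme* for a family of finite sets is a family $\mathcal U$ of nonempty sets with two properties. It contains every nonempty set of the given family, and each of its members with at least two elements is the disjoint union of two members.

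A scheme computes all the corresponding sums in a commutative semigroup with at most $|\mathcal U|$ additions. In an *interval scheme*, all members are integer intervals. We take $\alpha\ge1$ throughout.

**Theorem 4 (Known bounds).**

*(a) [9; 1, §2.1] Any $m$ intervals on $d$ points have an interval scheme of size $O(d+m\alpha(d))$, and also one of size $O(d\log^*d+m)$.*

*(b) [3] For every $m$ there are $m$ intervals on $m$ points whose sums require $\Omega(m\alpha(m))$ semigroup additions. In particular, every scheme for them has that size.*

We shall meet these schemes in transposed form.

**Lemma 5 (Duality).** *Let $(J_w)_w$ be nonempty intervals on $d$ points, and let $D_k=\{w:k\in J_w\}$. If the sets $D_k$ have a scheme $\mathcal F$, then the intervals $J_w$ have a scheme of size at most $2|\mathcal F|+2d$.*

*Proof.* Draw an arc from each point $k$ to $D_k$ when this set is nonempty. Draw arcs from each non-singleton of $\mathcal F$ to the two parts of one chosen decomposition. The parts are disjoint, so there is at most one path from a point to a given member of $\mathcal F$. There is a path from $k$ to $\{w\}$ exactly when $k\in J_w$.

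Label each node by the set of points that reach it. The label of a member of $\mathcal F$ is the disjoint union of the labels of its predecessors, and $\{w\}$ has label $J_w$. Starting from the $d$ singletons, we obtain all labels with at most one binary union per arc. There are at most $2|\mathcal F|+d$ arcs. ∎

## 4 Translation from Linear A to λLL

### 4.1 Circuits and Bundles

A *circuit* has scalar inputs, gates $v+v'$, $x*v$ and $0$, and a list of outputs. Inputs and gates are its *values*. Its workload counts additions, multiplications and unused values.

Put the inputs in layer $0$ and the gates in layers $1,\dots,d$, so that operands come from earlier layers. The outputs are read in layer $d+1$. A *wire* is one use of a value, as an operand or as an output. A wire from layer $i$ to layer $j$ has *range* $[i,j-1]$.

Fix an interval scheme $\mathcal U$ for the ranges that includes all singletons of $[0,d]$. Fix a left and a right part for each non-singleton $K\in\mathcal U$. We say that $K$ is *cut at $t$* if its right part starts at $t$.

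The *bundle* $\mathsf B(J)$ of $J\in\mathcal U$ is defined from longer intervals to shorter ones. It is the additive tuple consisting of

- the wires whose range is $J$, and
- the bundles $\mathsf B(K)$ of all $K$ that have $J$ as a part.

The state after layer $t$ will be $\mathsf B(\{t\})$.

For example, let $w_1,w_2,w_3$ have ranges $[0,2]$, $[1,3]$ and $[1,2]$, and let $[1,2]$ be a part of the first two. Then $\mathsf B([1,2])=\langle w_3,w_1,w_2\rangle$. Layer 2 passes these three wires on through a single variable, although their ranges differ.

Take a variable $z_w$ for each wire and $z_K$ for each $K\in\mathcal U$. We describe the state in two ways.

- The pattern $p_t$ unfolds $\mathsf B(\{t\})$ through the intervals that end at $t$, and writes $z_K$ for any other bundle it meets.
- The term $V_t$ does the same through the intervals that start at $t$. It names each wire by a variable for the value that the wire carries.

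In a pattern, an empty tuple stands for a fresh variable of type $\top$. Let $Z_t$ be the tuple of the $z_K$ with $K$ cut at $t$. Let $G_t$ be the tuple of the gates of layer $t$ applied to their operand wires, and let $Y_t$ be the tuple of variables naming these gates. Set

$$\mathsf{op}_t=\lambda p_{t-1}.\langle G_t,Z_t\rangle,\qquad \mathsf{mv}_t=\lambda\langle Y_t,Z_t\rangle.V_t\qquad(1\le t\le d).$$

Let $\mathsf{mv}_0$ match all leaves of $L$ and return $V_0$. Let $\mathsf{op}_{d+1}$ match $p_d$ and return the outputs in the shape of $H$. The circuit is encoded by

$$F=\lambda u.\;\mathsf{op}_{d+1}\big(\mathsf{mv}_d(\mathsf{op}_d(\cdots\mathsf{mv}_1(\mathsf{op}_1(\mathsf{mv}_0\,u))\cdots))\big).$$

**Proposition 6 (Circuits).** *The term $F$ is safe, has type $L\multimap H$, computes the circuit and has the same workload. If the circuit has $g$ gates and $m$ wires, then $|F|=O(|\mathcal U|+g+m+|L|+|H|)$.*

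### 4.2 The Translation $\delta^*$

Unzipping [4, §2.2] turns $e$ into a stack of primal definitions followed by a pair $(e^p;\dot e)$. Executing $\dot e$ symbolically gives its *tangent circuit*, which we encode as $F$.

We translate the stack and $e^p$ with the primal encoding $\delta^{\mathtt B}$ of [4, App. C.2]. The term $\delta^*(e)$ is the translated stack followed by $(\delta^{\mathtt B}(e^p),\S F)$. All proofs for this section are in Appendix B.

**Theorem 7 (Soundness, Workload and Size of $\delta^*$).** *Let $n=\|e\|$. For a suitable scheme, $\delta^*(e)$ is a safe implementation of $e$ with ground exponentials, and*

$$\mathcal W(\delta^*(e))\le\mathcal W(e).$$

*Its size and the cost of its safe runs are $O(n\alpha(n))$. If the tangent circuit has depth $d$, the bound $O(n+d\log^*d)$ is also achievable.*

The transpose can be treated in the same way, with the amortised workload inequality of [4, §7].

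**Theorem 8 (Transpose).** *There is a safe term $R$ of type $!E\otimes\S(H\multimap L)$ that computes the primal result of $e$ and the transpose of its tangent map, with*

$$\mathcal W(R)+\mathcal W(L)\le\mathcal W(e)+\mathcal W(H).$$

*Its size and the cost of its safe runs are $O(n\alpha(n))$, where $n=\|e\|$.*

## 5 Lower Bound

### 5.1 The Hard Programs

A *chorded path* $G$ has vertices $1,\dots,n$, *spine edges* $s_k=(k,k+1)$, and *chords* $(i,j)$ with $1<i$ and $i+2\le j<n$. No two chords share a vertex. The chord $w=(i,j)$ bypasses the spine edges whose indices lie in $J_w=[i,j-1]$. Let $N$ be the total number of edges.

The program $e_G$ has a primal input $x_f$ for each edge $f$ and tangent inputs $u_1,\dots,u_n$. It computes

$$v_j=u_j+\sum_{f=(i,j)}x_f*v_i\qquad(j=1,\dots,n)$$

and returns all the $v_j$, with a trivial primal result. Its matrix is $(I-X)^{-1}$, where $X_{ji}=x_{(i,j)}$ on edges and $X_{ji}=0$ elsewhere. So it is a sparse triangular solve, with $\mathcal W(e_G)=2N$ and $\|e_G\|=\Theta(n)$.

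At the start of each of its $n$ stages, at least $n$ tangent variables are live. The splitting term that $\delta$ inserts at a `let` names all of them. Hence $|\delta(e_G)|=\Omega(n^2)$.

We build $G_m$ from the intervals of Theorem 4(b). For each point $q=1,\dots,m$ in order, we lay down

1. one vertex for each interval starting at $q$;
2. two vertices, whose spine edge *represents* $q$;
3. one vertex for each interval ending at $q$.

We add a first and a last vertex, and join the two vertices of each interval by a chord. Then $n=4m+2$ and $N=5m+1$. Restricting a scheme for the $J_w$ to the representing edges gives a scheme for the original intervals. Therefore

$$\text{every scheme for the intervals }J_w\text{ of }G_m\text{ has size }\Omega(m\alpha(m)).\tag{1}$$

**Theorem 9 (Cost).** *There is $\varepsilon>0$, depending only on the arity bound $b$, with the following property. Every run of every implementation of $e_{G_m}$ that performs at most $(1+\varepsilon)\mathcal W(e_{G_m})$ flops has cost $\Omega(m\alpha(m))$.*

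Lemma 3 turns this into a bound on code size.

**Corollary 10 (Size).** *Every safe implementation of $e_{G_m}$ with ground exponentials and workload at most $(1+\varepsilon)\mathcal W(e_{G_m})$ has size $\Omega(m\alpha(m))$.*

### 5.2 Threads

A *thread* of a run chooses an active numeral in each term $M_\tau$. The choice in $M_{\tau+1}$ must be a copy of the choice in $M_\tau$, or the result of a flop that consumed it.

The first lemma says that a run with few flops must contain almost all of $G$: a thread along the spine, and a detour for almost every chord.

**Lemma 11 (Rigidity).** *Suppose a run of an implementation of $e_G$ has at most $2N+K$ flops. Then there are a set $W$ containing all but at most $(8b+6)K$ chords, and threads $P$ and $(P_w)_{w\in W}$ that end on the same numeral, such that:*

*(i) in each term, the threads $P_w$ that are not on the numeral of $P$ are on pairwise distinct numerals;*

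*(ii) for each nonempty $D_k=\{w\in W:k\in J_w\}$, there is a term in which $P_w$ is off the numeral of $P$ exactly for $w\in D_k$.*

The second lemma extracts a scheme from the additive pairs that carry these threads. One step can copy a large tuple and split its threads among the copies. We charge this to the later steps that must take the copies apart.

**Lemma 12 (Tuples).** *For threads as in Lemma 11, the sets $D_k$ have a scheme of size at most $4c+2n$, where $c$ is the cost of the run.*

Both lemmas are proved in Appendix C.

*Proof of Theorem 9.* Take $K=2\varepsilon N$. By Lemmas 11, 12 and 5, the intervals $J_w$ with $w\in W$ have a scheme of size at most $8c+6n$. By Theorem 4(a), the remaining intervals have a scheme of size $O(n+bK\alpha(n))$. The union of the two is a scheme for all the intervals. Since $\alpha(4m+2)=O(\alpha(m))$, statement (1) gives absolute constants $c_0,c_1>0$ with

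$$c_0\,m\alpha(m)\le 8c+c_1m+c_1b\,\varepsilon\,m\alpha(m).$$

Choose $\varepsilon=c_0/(2c_1b)$. ∎

**Remark 13.** The proof does not depend on the order of the coordinates in the input and output tuples. Up to this order, the map of $e_{G_m}$ is the transpose of the map of its mirror graph. So the cost in Theorem 8 is optimal under the same flop restriction.

## 6 Comparison with self-adjusting trees

In the model of [5, Def. 1.1], $n$ elements sit at the leaves of an unordered binary tree. Each access starts with $k$ fingers at the root and must bring one of them to the requested leaf. At unit cost, a finger can follow an edge or jump to another finger, and subtrees at fingers can be swapped or reattached.

Rearranging the top of such a tree resembles matching a pattern and rebuilding a tuple. A λLL run can also copy subtrees, reduce far from the root and recombine data arithmetically. These are the possibilities that Lemmas 11 and 12 deal with. Without them the argument is shorter, and it replaces the term $2^{\log^*n}$ of [5, Thm. 1.3] by the optimal one.

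**Theorem 14 (Tournament trees).** *Let $2\le k\le n$. Every sequence of at least $n$ accesses can be served off-line with $k$ fingers at amortised cost $O(\log_kn+\alpha(n))$. There are arbitrarily long sequences that require amortised cost $\Omega(\log_kn+\alpha(n))$.*

The proof is in Appendix D.

## 7 Conclusion

Among flop-preserving encodings of Linear A into λLL, the best worst-case cost is $\Theta(n\alpha(n))$. The same holds for code size among workload-preserving encodings into safe terms with ground exponentials. The overhead of [4] can thus be reduced to $\alpha(n)$, and no further.

Our lower bound tolerates a small constant fraction of extra flops. We do not know whether an arbitrary constant factor can buy linear cost. By Theorem 7, ruling this out would require a program with no equivalent program of linear size and workload and of tangent depth $O(n/\log^*n)$. The hard maps also have many inputs and many outputs, so we claim no lower bound for the gradient of a single scalar function.

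# Appendices

## A λLL

The following fact holds by induction on typing derivations, because promotion and multiplicative sharing admit only patterns $!x$.

> (∗) Let $y$ be a variable of the environment that is not bound as $!y$. No free occurrence of $y$ lies under $!$, and the smallest subterm containing two of its free occurrences is an additive pair.

*Proof of Lemma 2.* Take a fresh variable $y:\mathbb R$. We define a shadow $\widehat M_\tau$ of each term by replacing every active numeral with a term of type $\mathbb R$ whose only free variable is $y$.

An input $u_i$ is replaced by $\dot*\,u_i\,y$, and copies inherit their replacement. The result of a flop with an active argument is replaced by the shadow of the unevaluated redex.

The inputs form an additive tuple, so $\widehat M_0$ is typed in the environment $y:\mathbb R$. A flop with an active argument leaves the shadow unchanged. Every other step is also a step of the shadow, since patterns do not inspect numerals. By subject reduction, all shadows are typed in $y:\mathbb R$. Now apply (∗) to $y$. ∎

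*Proof of Lemma 3.* The term $M_0$ is closed, safe, of ground type and of workload $\mathcal W(R)$. This gives the flop bound.

All terms of a safe run are safe and have ground exponentials. By (∗) and safety, a bound variable that is not ground occurs at most once. A ground variable is replaced by a closed value of ground type, which contains no abstraction and no function symbol. Hence no abstraction or function symbol is ever duplicated. Each step consumes its own pattern or symbol from $R$ or from the wrapper in Definition 1. ∎

## B Translation

*Proof of Proposition 6.* Suppose $J$ ends at $t-1$ and is a part of $K$. If $J$ is the right part, then $K$ also ends at $t-1$. If $J$ is the left part, then $K$ is cut at $t$. Conversely, each interval ending at $t-1$ leads to $\{t-1\}$ by a unique chain of right parts.

So $p_{t-1}$ unfolds each interval ending at $t-1$ exactly once. Apart from dummies of type $\top$, its variables are the wires used in layer $t$ and the $z_K$ with $K$ cut at $t$, each occurring once. Symmetrically, $V_t$ contains the wires leaving layer $t$ and the same $z_K$. No interval is cut at $0$ or $d+1$.

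Every variable of an additive pattern is typed by projections. The bodies are therefore typed by additive pairing and application, weakening the primal variables where needed. Induction on $t$ shows that $\mathsf{mv}_t$ returns $\mathsf B(\{t\})$ with the correct number on every wire. So $F$ computes the circuit.

All variables are ground and $F$ contains no promotion, so $F$ is safe. It has one function symbol per addition or multiplication. Its unused variables either have type $\top$ or name unused values of the circuit, one for each. This gives the workload.

Finally, each $J\in\mathcal U$ is unfolded only in $p_{\max J}$ and $V_{\min J}$. All bundles together have at most $m+2|\mathcal U|$ immediate components. Each interval occurs in at most one $Z_t$. The size bound follows. ∎

*Proof of Theorem 7.* Unzipping preserves semantics and workload, and its output has size $O(|e|)$ [7]. On the primal part, $\delta^{\mathtt B}$ is sound and safe and does not increase the workload [4, App. C.2]. It adds $O(1)$ nodes per construct and binds only ground variables.

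Execute $\dot e$ on tuples of names of values. Tupling and duplication only move names. Each scalar addition or multiplication creates a gate, and we add one zero gate if zero is used. Tangent variables are linear, so an unused value has a copy that reaches a `drop`. Hence the circuit has workload at most $\mathcal W(\dot e)$.

The circuit has $O(n)$ gates and wires. Assign each gate to the layer given by its depth, so that $d=O(n)$. Theorem 4(a), Proposition 6 and Lemma 3 give all the claims. ∎

*Proof of Theorem 8.* We transpose the tangent circuit in the usual way. Suppose it has $p$ inputs, $q$ outputs, $a$ additions, $\mu$ multiplications, $y\le1$ zero gates and $z$ unused values. It has $2a+\mu+q$ wires and $p+a+\mu+y-z$ used values.

The adjoint of a value is the sum of the contributions of its wires, and is zero if there are none. These sums take $a+z+q-p-y$ additions. There are again $\mu$ multiplications, and only the adjoint of the zero gate can be unused. The new workload is thus at most $(a+\mu+z)+q-p$.

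Since $p=\mathcal W(L)$ and $q=\mathcal W(H)$, it remains to encode this circuit as in Theorem 7. ∎

## C Lower Bound

### C.1 Proof of Lemma 11

**The circuit of the run.** The reduction rules never test the value of a numeral. The same sequence of redex positions is therefore a run for all inputs, and by confluence it always gives the correct result.

Form a directed acyclic graph $\mathcal C$. Its nodes are the $n$ tangent inputs and the flops with an active argument. Each active numeral has an *origin* in $\mathcal C$, and each flop receives an arc from the origin of each of its active arguments. By Lemma 2, a flop of $\mathcal C$ is one of the following:

- an addition of two active numerals;
- an addition of an active and a plain numeral;
- a multiplication of an active numeral by a plain one, called its *scalar*.

Plain numerals depend only on $\mathbf x$, and active numerals are affine in $\mathbf u$. Take linear parts, so that additions of the second kind become identities. Then $\mathcal C$ computes $(I-X)^{-1}$. Every output is active, since this matrix has no zero row.

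Let $a$ count the additions of the first kind, $\mu$ the multiplications in $\mathcal C$, and $\pi$ the flops with no active argument.

**Counting flops.** We use the fact that polynomial maps do not increase the dimension of semialgebraic sets.

The matrices $(I-X)^{-1}$ form a set of dimension $N$. They lie in the image of the polynomial map that sends $\mu$ arbitrary scalars to the matrix of $\mathcal C$. Hence $\mu\ge N$.

The matrices $\Delta(I-X)^{-1}$, with $\Delta$ diagonal and invertible, form a set of dimension $n+N$. For any choice of scalars, assign to each node $v$ a linear form $\ell_v$ of which its value is a multiple:

- at an input, take the coordinate;
- at a node with one incoming arc, take the form of its predecessor;
- at an addition of $v'$ and $v''$, take either $\ell_{v'}+\kappa\ell_{v''}$ for a suitable real $\kappa$, or $\ell_{v''}$.

With one more factor for each output row, the set is covered by $2^a$ polynomial images of $\mathbb R^{a+n}$. Hence $a\ge N$.

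Since $a+\mu+\pi\le2N+K$, we obtain

$$a\le N+K,\qquad \mu\le N+K,\qquad \pi\le K.\tag{2}$$

**Good edges.** Call an edge $f$ *good* if $x_f$ is an argument of none of the $\pi$ plain flops and is the scalar of exactly one multiplication. We denote that multiplication by $g_f$. The other edges are *bad*.

At most $bK$ variables are arguments of plain flops. Every other variable is the scalar of some multiplication, because the matrix depends on it. By (2), at most $(b+1)K$ of these are scalars more than once. So there are at most $(2b+1)K$ bad edges.

Set $x_f=1$ for all bad edges. Every scalar other than those of the $g_f$ is now a constant. Let $X_0$ be the bad part of $X$, and let $Q=(I-X_0)^{-1}$. The entry $Q_{ji}$ counts the paths of bad edges from $i$ to $j$. In particular $Q_{ii}=1$.

Cut each $g_f$ into a sink $f^-$, which keeps the incoming arc, and a source $f^+$, which keeps the outgoing arcs. Attach a sink for each output. Call the resulting graph $\mathcal C'$. For $f=(i,j)$, we *locate* $f^-$ at $i$ and $f^+$ at $j$. The $i$-th input and output are located at $i$.

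**Claim.** *If $Q_{ji}\neq0$, then $\mathcal C'$ has a directed path from each source located at $i$ to each sink located at $j$.*

Consider the transfer coefficients of $\mathcal C'$, that is, its weighted sums of paths. Let $A_f$ be the row from the inputs to $f^-$, let $C_f$ be the column from $f^+$ to the outputs, and let $B_{ff'}$ be the coefficient from $f'^+$ to $f^-$. With $Y=X-X_0$,

$$(I-X)^{-1}=Q+QYQ+QYQYQ+\cdots.$$

We compare coefficients in the good variables, writing $\mathbf 1_i$ for the $i$-th unit column.

The constant term shows that the transfer matrix from inputs to outputs is $Q$. For $f=(i,j)$, the coefficient of $x_f$ gives $C_fA_f=Q\mathbf 1_j\mathbf 1_i^{\top}Q\ne0$. So for some $\kappa_f\neq0$,

$$C_f=\kappa_fQ\mathbf 1_j,\qquad A_f=\kappa_f^{-1}\mathbf 1_i^\top Q .$$

For another good edge $f'=(i',j')$, the coefficient of $x_fx_{f'}$ gives

$$C_fB_{ff'}A_{f'}+C_{f'}B_{f'f}A_f=Q\big(Q_{ij'}\,\mathbf 1_j\mathbf 1_{i'}^\top+Q_{i'j}\,\mathbf 1_{j'}\mathbf 1_i^\top\big)Q .$$

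The two matrix units differ because $f\ne f'$, and $Q$ is invertible. Therefore $B_{ff'}=(\kappa_{f'}/\kappa_f)\,Q_{ij'}$. For $f'=f$, both $B_{ff}$ and $Q_{ij}$ vanish by acyclicity.

Thus every transfer coefficient between a located source and a located sink is a nonzero multiple of the corresponding entry of $Q$. This proves the Claim.

**Separating the chords.** By the Claim with $i=j$, all sources and sinks located at $i$ lie in one connected component $Z_i$ of $\mathcal C'$. Every component contains a source, so every component is some $Z_i$.

Insert the nodes of $\mathcal C'$ in topological order. A source creates a component. Only the $a$ binary additions can merge components, and each merges at most two. The number of components is thus at least

$$n+\big(N-(2b+1)K\big)-a\;\ge\;n-(2b+2)K .$$

Call a vertex $i$ *isolated* if $Z_i\ne Z_j$ for all $j\neq i$. At most $(4b+4)K$ vertices are not isolated.

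Let $W$ consist of the good chords $(i,j)$ for which $i$ and $j$ are isolated and $s_{i-1},s_i,s_{j-1},s_j$ are good. A bad edge excludes at most two chords, and a non-isolated vertex excludes at most one. So at most $(8b+6)K$ chords are excluded.

**The threads.** By the Claim, $\mathcal C$ has a path $P$ from input $1$ to output $n$ that visits the multiplications of all good spine edges in order.

For $w=(i,j)\in W$, let $P_w$ agree with $P$ up to $g_{s_{i-1}}$ and from $g_{s_j}$ on. In between it takes a detour. It goes from $s_{i-1}^+$ to $w^-$ inside $Z_i$, passes through $g_w$, and goes from $w^+$ to $s_j^-$ inside $Z_j$.

Each of these paths defines a thread. Start at output $n$ in $M_T$ and go backwards, passing from a copy to its original and from the result of a flop to the argument chosen by the path. At any time, the origin of the thread's numeral is the last node of the path reached so far.

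Just after a flop, its result is the only numeral with that origin. It follows that the threads $P_w$ and $P$ coincide up to the firing of $g_{s_{i-1}}$, and again once $g_{s_j}$ has fired. In between, the origin of $P_w$ lies in $Z_i\cup Z_j$, where we identify $g_f$ with $f^+$. These unions are disjoint for different chords of $W$. This proves (i).

Let $s_k$ be good, and consider the term just after $g_{s_k}$ fires. The thread $P_w$ is with $P$ exactly when its path visits $g_{s_k}$, that is, when $k\notin J_w$. This proves (ii) for such $k$.

If $s_k$ is bad, then vertex $k$ is not an endpoint of a chord of $W$. Hence $D_k=D_{k-1}$, where $D_0=\emptyset$, and (ii) follows by induction on $k$. ∎

### C.2 Proof of Lemma 12

A *cell* of a term is an occurrence of an additive pair or a numeral that contains at least one of the threads. Its *content* is the set of threads that it contains. By Lemma 2, the set of threads in any subterm is either empty or the content of a cell.

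**Counting contents.** Let $\Phi_\tau$ be the number of cells of $M_\tau$, and let $c_\tau$ be the cost of the step $M_\tau\to M_{\tau+1}$. We show that this step creates at most

$$2(\Phi_{\tau+1}-\Phi_\tau+2c_\tau)\tag{3}$$

new contents. Threads never disappear, so cells outside the redex keep their contents.

*A flop.* If its result is a cell, it has the content of the consumed pair or numeral. No new content appears, and $\Phi$ drops by at most $2$. So (3) holds.

*A step $(\lambda p.M)V\to M\{V/p\}$ with no thread in $V$.* The cells and their contents are unchanged.

*Such a step with a thread in $V$.* By Lemma 2, $M$ contains no thread. Three things happen:

- Some $h\le|p|$ cells of $V$ are matched by pairs of $p$ and disappear.
- Every other cell $v$ of $V$ has $j_v\ge1$ copies that are cells. If $j_v=1$, its content is unchanged. Otherwise it yields at most $j_v\le2(j_v-1)$ new contents.
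- Some number $g$ of pairs of $M$ become cells.

We have $\Phi_{\tau+1}-\Phi_\tau=g+\sum_v(j_v-1)-h$. There are at most $g+2\sum_v(j_v-1)$ new contents, so (3) holds again.

In $M_T$ all threads are on one entry of an $n$-tuple, so $\Phi_T\le n$. Summing (3), the number of distinct contents in the whole run is at most

$$\Phi_0+2(\Phi_T-\Phi_0)+4c\le2n+4c .$$

**The scheme.** For a content $S$, let $\widehat S$ be the set of $w\in W$ such that $S$ contains exactly one of $P$ and $P_w$. Let $\mathcal F$ consist of the nonempty sets $\widehat S$. Applying (ii) to the numeral of $P$ shows that $\mathcal F$ contains every nonempty $D_k$.

Suppose $|\widehat S|\ge2$, and fix a cell with content $S$.

If $P\notin S$, then by (i) the threads of $S$ are on distinct numerals. The smallest subterm containing them is an additive pair. Its two components split $\widehat S$ into two members of $\mathcal F$.

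If $P\in S$, go up from the cell to the first subterm that contains further threads. It is an additive pair, and its other component has a content $S'$ with $P\notin S'$. Then

$$\widehat S=\widehat{S'}\;\sqcup\;\widehat{S\cup S'} .$$

If the last set is nonempty, this is the required decomposition. Otherwise $\widehat S=\widehat{S'}$, and the previous case applies. So $\mathcal F$ is a scheme. ∎

## D Tournament Trees

*Proof of Theorem 14.* We use three results of [5]:

- some sequences of each length cost at least $\log_{10k}n$ per access (Thm. 3.1);
- amortised cost $O(\log_kn+2^{\log^*n})$ is achievable (Thm. 1.3);
- a tree with $s$ leaves can be made into a path with any prescribed leaf order at cost $O(s(1+\log_ks))$ (Lemma 3.5).

A path can be given any shape by $O(s)$ rotations. So the last bound covers every rearrangement of the top of a tree above $s$ hanging subtrees.

**Lower bound.** It remains to prove the bound $\Omega(\alpha(n))$. Take one element for each chord of $G_n$. Scan the vertices in order, and access each element at both endpoints of its chord. Call an element *open* between its two accesses.

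After each access, record for every node the set of open elements below it. The nonempty recorded sets form a scheme for the sets $D_k=\{w:k\in J_w\}$, which appear at the root.

During an access, the visited nodes form a set closed under ancestors. Only their child pointers change, and they include the accessed leaf. So the recorded set changes only at visited nodes, and the size of the scheme is at most proportional to the total cost.

By Lemma 5 and (1), these $2n$ accesses cost $\Omega(n\alpha(n))$ from any initial tree. Repeat the sequence to make it arbitrarily long.

**Upper bound.** For $k<\log n$, the bound of [5] is already $O(\log_kn)$. Let $k\ge\log n$, and work in phases of $n$ accesses.

Regard each element as an input and an output, and regard access $t$ as a gate in layer $t$ that passes its element on. There are $2n$ wires. After deleting empty components, the states $\mathsf B(\{t\})$ of Section 4.1 are binary trees on the $n$ elements. Building the first one costs $O(n\log_kn)$.

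Access $t$ rearranges the top of the tree above the accessed leaf and the bundles of the intervals cut at $t$. If there are $s-1$ such intervals, it costs $O(s(1+\log_ks))$.

To choose the scheme, divide $[0,n]$ into blocks of $\lceil\log n\rceil$ points and include all prefixes and suffixes of blocks. A range that crosses a block boundary consists of a suffix, a possibly empty run of whole blocks, and a prefix. Apply the second bound of Theorem 4(a) with blocks as points, and add at most two intervals per range. This uses $O(n)$ intervals cut at block boundaries. The accesses at these boundaries cost $O(n\log_kn)$ in total.

For the ranges inside each block, apply the first bound of Theorem 4(a) to that block. The total size is $O(n\alpha(n))$. Every interval cut inside a block is contained in that block, so there $s=O(\log^2n)$ and $\log_ks=O(1)$. These accesses cost $O(n\alpha(n))$ in total. ∎
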